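# DEEP REGRESSION ENSEMBLES LEARN EVERY MULTI-INDEX MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what a deep regression ensemble (DRE) learns from high-dimensional Gaussian data. Given $d^{q+\delta}$ observations, kernel methods recover only the sum of the target's Hermite components up to degree $q$. We prove that DRE recovers the *conditional expectation* of a multi-index target given these components. We then prove that every multi-index target is a function of finitely many of its own components. For a ReLU network with $S$ neurons, of any depth and with any weights and biases, the first $9^{S+1}$ suffice. Thus one DRE architecture, trained by ridge regression alone, learns all such networks from noisy labels, with an exponent that does not depend on the accuracy. No statistical query algorithm can avoid exponential growth of this exponent in $S$. The ensemble of ridge penalties is essential: with a single penalty, the same construction fails on a sum of two neurons at every depth.

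***Keywords*** Random features · Ensembles · Multi-index models · ReLU networks

## 1 Introduction

Random feature regression [2] is cheap to train and well understood, and it has a firm ceiling. With $d^{q+\delta}$ observations in dimension $d$, where $0<\delta<1$, it fits the best polynomial of degree $q$ and nothing more [3, 4]. No fixed power of $d$ lets it learn even one ReLU neuron to arbitrary accuracy [3, 5]. The usual remedy is to train the input weights.

Didisheim, Kelly and Malamud [1] propose a different remedy. Their deep regression ensemble runs random feature regressions over a grid of ridge penalties and passes the predictions, and nothing else, to another such ensemble. No input weight is trained and no gradient is computed. In their experiments, one DRE design competes with tuned neural networks across data sets, including the single-neuron problem. They call this *architecture universality*. They conjecture that the regressions recover different projections of the target, which later layers recombine. Their theory covers linear ensembles and leaves both the phenomenon and the conjecture open.

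In this paper we prove a precise form of each for Gaussian inputs. Write the regression function as a sum of Hermite components, $f=f_0+f_1+f_2+\cdots$. The ridge path in the first layer of DRE separates the components $f_1,\dots,f_q$. For multi-index targets, we show that the output of the network converges to
$$E[f\mid f_1,\dots,f_q]\qquad\text{in place of}\qquad f_0+f_1+\dots+f_q .$$
The result holds with ReLU features, finitely many neurons, batch normalization, and the same sample reused in every layer.

The first layer discards every component above degree $q$, and later layers never see the raw inputs. Our second result is that, for some finite $q$, nothing is lost. *Every* square-integrable function of finitely many Gaussian variables is a function of finitely many of its own Hermite components. No smoothness or genericity is needed. DRE therefore learns every multi-index model with a fixed polynomial sample size, although it never estimates the hidden subspace.

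Our third result makes this uniform. For ReLU networks with $S$ neurons, the number of components needed is at most $9^{S+1}$, whatever the wiring and however degenerate the weights. Hence a single DRE learns them all. We show that the exponent must be $2^{\Omega(S)}$, both for DRE and for all statistical query algorithms.

## 2 Related Literature

The polynomial ceiling for kernel methods is established in [3, 4]. Our analysis of the first layer is a Gaussian version of that phenomenon along the ridge path. Averaging random feature regressions offers little over one large regression [6, 7]. DRE instead combines them non-linearly, as a form of stacking [8].

The closest mechanism appears in [9, 10]. There, a kernel step extracts *one* low-degree projection of the target and a second step fits a univariate function of it. This learns targets $g(\phi(x))$ with one polynomial feature $\phi$ and $E[g']\neq0$. Proposition 3 below shows that one projection does not suffice for two neurons. Other recent methods extract features by an eigendecomposition, applied to the gradients of a kernel fit [11] or to label-weighted moments [12, 13]. The guarantee in [11], for example, concerns polynomial links whose low-degree part involves every hidden direction. We use only the *values* of the ridge fits, and we allow any link.

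Algorithms designed to recover the hidden subspace have complexities governed by leap exponents [14, 15, 16]. On a given target they can need fewer samples than DRE. For ReLU networks with noiseless labels, non-linear transformations of the label give a fixed power of $d$ [15, 16, 17]. We assume only that the network is the conditional mean of the label. The label may then be binary, in which case transforming it is useless. Using only correlations with the label, bias-free networks with one hidden layer can be learned in time $(d/\epsilon)^{O(S)}$ [18], and $d^{\Omega(S)}$ is necessary [19]. We are not aware of a published bound on the exponent in terms of $S$ alone for deep networks under this label model.

Our proofs borrow several ideas. Hilbert's basis theorem is used in a similar way in the observability theory of polynomial systems [20]. Gaussian integrals over the faces of a polyhedron are known to satisfy a closed differential system [21]. Lemma 5 is a version of Shidlovskii's zero estimate [22]. The lower bound combines the folding construction of [23] with the planar symmetry argument of [19].

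## 3 Deep Regression Ensembles Methodology

We observe an i.i.d. sample $(y_i,x_i)\in\mathbb R\times\mathbb R^d$, $i=1,\dots,n$. We write $E_n$ for the sample average and $E_0$ for the expectation over an independent test observation, holding everything else fixed. The corresponding $L^2$ norms are $\|\cdot\|_n$ and $\|\cdot\|$. The Euclidean norm is $|\cdot|$.

### 3.1 The Layers

We use the network of [1, Section 3.1]. Layer $m=1,\dots,M$ receives a vector $X^{(m-1)}(x)\in\mathbb R^D$, starting from $X^{(0)}(x)=x$. Each block $k=1,\dots,K$ draws $P$ independent features
$$z_{k,p}=\mathrm{ReLU}\big(D^{-1/2}\omega_{k,p}^\top X^{(m-1)}+b_{k,p}\big),\qquad \omega_{k,p}\sim N(0,\gamma_kI),\quad b_{k,p}\sim U(-a,a).$$
Let $\zeta_k=P^{-1/2}(z_{k,p})_{p\le P}$. For each penalty $\nu_l$ in the layer's grid, the block predicts
$$\hat y^{(m)}_{k,l}=\zeta_k^\top\big(\nu_lI+E_n[\zeta_k\zeta_k^\top]\big)^{-1}E_n[\zeta_ky].\tag{1}$$
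In the units of [1], the penalty is $\lambda_l=P\nu_l$. The layer's output $X^{(m)}$ has coordinates $\hat y^{(m)}_{k,l}/\|\hat y^{(m)}_{k,l}\|_n$, set to zero if the denominator vanishes. The final prediction $\hat y$ is the ridge regression of $y$ on $X^{(M)}$ with penalty $\lambda_*$.

### 3.2 The Penalties

Fix any $M\ge2$, $K\ge1$, $a>0$ and $\gamma_1,\dots,\gamma_K>0$. Fix an integer $q\ge1$, which we call the *order* of the network, and $\delta\in(0,1)$. We let $d\to\infty$ with
$$n\ge d^{q+\delta},\qquad P\ge d^{q+\delta}.$$
The first layer uses the grid
$$\nu_l=d^{-l-\delta/2},\qquad l\in\mathcal L,\tag{2}$$
where $\mathcal L=\{0,\dots,q\}$ unless we say otherwise. Later layers use the single penalty $1/\log d$, and $\lambda_*=1/\log d$.

### 3.3 Comments

Nothing in this design depends on the target except through $q$. In particular, the number of hidden directions is not an input. Training takes a number of arithmetic operations polynomial in $n$ and $P$. Grids that differ between layers are allowed in [1, Section 3.3], and Proposition 1 covers a common grid.

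## 4 Examples

Two cases can be worked out by hand. Let $u_1,u_2$ be the coordinates of $x\sim N(0,I)$ along two unknown orthonormal directions.

**One neuron.** For $f=\mathrm{ReLU}(u_1)$ we have $f_1=u_1/2$. The best linear predictor has risk $\frac14-\frac1{2\pi}$. However, $f=\mathrm{ReLU}(2f_1)$, so by Theorem 1 below a DRE of order one has vanishing risk. The same holds for any non-constant monotone activation, since then $f_1\ne0$. This covers both activations simulated in [1].

**Two neurons.** For $f=\mathrm{ReLU}(u_1)+\mathrm{ReLU}(u_2)$, the components $f_1$ and $f_2$ reveal $s=u_1+u_2$ and $t=u_1^2+u_2^2$. These determine the target:
$$f=\max\Big\{0,\ s,\ \tfrac12\big(s+\sqrt{2t-s^2}\big)\Big\}.$$
A DRE of order two therefore has vanishing risk. It needs $f_1$ and $f_2$ separately, and this is what the grid of penalties supplies.

## 5 Theoretical Results: Non-linear Ensembling

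### 5.1 Data and Risk

Let $x\sim N(0,I_d)$ and $f(x)=E[y\mid x]$. The noise may depend on $x$ in any way. We set
$$Risk(\hat y)=\|\hat y-f\|^2 .$$
The $j$-th *chaos* is the space of polynomials of degree at most $j$ that are orthogonal to all polynomials of degree less than $j$. Let $f_j$ be the projection of $f$ on it, and let $f_{\le l}=f_0+\dots+f_l$. Let $f_j^{\rm top}$ be the homogeneous part of degree $j$ of the polynomial $f_j$. Below, $B\ge1$ does not depend on $d$.

**Assumption 1** *We have $E[y^4]\le B^4$ and $|E[y]|\ge1/B$.*

The second condition keeps batch normalization away from division by zero. It can always be arranged, with a larger $B$, by adding a constant to the labels.

**Assumption 2** *We have $\|f_j^{\rm top}\|\le B$ for $j\le2q+1$.*

A *multi-index model* is a target $f(x)=g(U^\top x)$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns and the link $g\in L^2(N(0,I_r))$ does not depend on $d$. Then $f_j(x)=g_j(U^\top x)$. Equivalence of norms in finite dimension gives $\|f_j^{\rm top}\|\le C_{r,j}\|g\|$, so Assumption 2 holds automatically after enlarging $B$.

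Finally, let $\mathcal H_J$ be the set of functions $v\mapsto\sum_{i=1}^Jc_i\,\mathrm{ReLU}(w_i^\top v+b_i)$ with $|c_i|,|w_i|,|b_i|\le J$.

### 5.2 Main Results

#### 5.2.1 The Limiting Risk

**Theorem 1 (Risk of DRE)** *Let $\mathcal L\subseteq\{0,\dots,q\}$ be non-empty and put $F=(f_{\le l})_{l\in\mathcal L}$. For every fixed $J$,*
$$\big\|f-E[f\mid F]\big\|-o_P(1)\ \le\ \|f-\hat y\|\ \le\ \inf_{H\in\mathcal H_J}\|f-H(F)\|+o_P(1),\tag{3}$$
*uniformly over distributions satisfying Assumptions 1 and 2. For a multi-index model, $Risk(\hat y)$ converges in probability to $E\,\mathrm{Var}(g\mid g_{\le l},\,l\in\mathcal L)$. With the full grid,*
$$Risk(\hat y)\ \longrightarrow\ E\,\mathrm{Var}(g\mid g_1,\dots,g_q).\tag{4}$$

The limit is the same for all $M\ge2$. The upper bound survives when all layers share one grid, as in the experiments of [1].

**Proposition 1 (Common Grid)** *Suppose that all layers use the same grid of positive penalties, of fixed size and containing $\nu_0,\dots,\nu_q$ from (2). Suppose that $P\ge d^{q+\delta}$, $n\ge P^{1+\delta}$ and $\lambda_*\to0$, and that $\hat y$ is truncated to $[-\log d,\log d]$. Then the upper bound in (3) holds, with the same uniformity, for $\mathcal L=\{0,\dots,q\}$.*

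#### 5.2.2 Finitely Many Projections Determine the Target

Let $q_*(g)$ be the least $q\ge1$ for which the right side of (4) vanishes. By Theorem 1, the DRE of order $q$ is consistent if and only if $q\ge q_*(g)$.

A *ReLU network with $S$ neurons* is a function $f=\eta_{S+1}$, where
$$\eta_i(x)=w_i^\top x+b_i+\sum_{i'<i}v_{ii'}\,\mathrm{ReLU}(\eta_{i'}(x)),\qquad i=1,\dots,S+1.\tag{5}$$
This allows any depth and any skip connections. It is a multi-index model with $r=S+1$, and its link is again a network of the form (5).

**Theorem 2 (Finite Order)** *For every $r$ and every $g\in L^2(N(0,I_r))$, we have $q_*(g)<\infty$. Moreover:*

1. *If $g$ is a ReLU network with $S$ neurons, then $q_*(g)\le9^{S+1}$.*
2. *If $g(u)=c_0+\sum_{i=1}^Sc_i\,\mathrm{ReLU}(w_i^\top u+b_i)$, then $q_*(g)\le81S^2$.*
3. *If in addition all $b_i=0$, then $q_*(g)\le4S-2$.*

#### 5.2.3 Architecture Universality

Let $\mathcal D(S,B,d)$ be the set of distributions that satisfy Assumption 1 and whose regression function has the form (5) with $|w_i|,|b_i|,|v_{ii'}|\le B$.

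**Theorem 3 (One DRE Learns All Networks of a Given Size)** *The DRE of order $q=9^{S+1}$ satisfies, for all $B$ and $\epsilon>0$,*
$$\lim_{d\to\infty}\ \sup_{\mathcal D(S,B,d)}\ \Pr\big(Risk(\hat y)>\epsilon\big)=0 .$$
*For the subclasses in parts 2 and 3 of Theorem 2, the orders $81S^2$ and $4S-2$ suffice.*

No rank, separation or sign condition is imposed on the weights. If $d$ is too small for a desired accuracy, one can pad $x$ with independent Gaussian coordinates. Thus $C(S,B,\epsilon,\delta)\,d^{q+\delta}$ observations and features give risk at most $\epsilon$ with probability at least $1-\epsilon$ in every dimension.

Because DRE does not search for a subspace, it also handles compositional targets that depend on all $d$ directions.

**Proposition 2 (Non-linear Features)** *Let $f=g(\phi_1(x),\dots,\phi_r(x))$, where $g$ is smooth and bounded together with each of its derivatives. Let $\phi_i$ be homogeneous harmonic polynomials of fixed degrees $m_i\geq1$ such that $\nabla\phi_i^\top\nabla\phi_{i'}\to m_i\mathbf 1_{i=i'}$ in $L^2$. There is an order $q$, depending only on $g$ and the degrees, for which $Risk(\hat y)\to0$ in probability under Assumption 1.*

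The gradient condition is the usual criterion for asymptotic normality of the features [24]. It holds, for example, for $\phi=x^\top Ax$ with $A$ symmetric, $\operatorname{tr}A=0$, $2\operatorname{tr}A^2=1$ and $\|A\|_{op}\to0$.

#### 5.2.4 What Cannot Be Removed

**Proposition 3 (Depth and the Grid Are Both Needed)**

1. *Let $M=1$, let $P$ be polynomial in $d$, and let $f=\mathrm{ReLU}(\theta^\top x)$ with $\theta$ uniform on the unit sphere. Then $Risk(\hat y)\ge c-o_P(1)$ for some $c>0$.*
2. *Let $\mathcal L=\{l\}$ and $g(u)=\mathrm{ReLU}(u_1)+\mathrm{ReLU}(u_2)$. Then the limiting risk in Theorem 1 is positive for every $q$, $l$, $K$ and $M\geq2$.*

Part 1 is the known obstruction of [3, 5], included for comparison.

A *statistical query* algorithm with tolerance $\tau$ sees the distribution only through expectations of functions $\varphi(x,y)\in[-1,1]$ of its choice, each reported with an adversarial error of at most $\tau$.

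**Proposition 4 (The Exponent Is Exponential in $S$)** *For each $S\ge4$ there is a network $g:\mathbb R^2\to[0,1]$ with $S$ neurons and parameters bounded by $2$ such that $q_*(g)\ge2^{S-3}$.*

*Moreover, there are $\epsilon_S,c_S>0$ with the following property. Let $y\in\{0,1\}$ and $E[y\mid x]=g(U^\top x)$. Suppose that an algorithm makes $Q$ queries with tolerance $\tau$ and, for every $U$, attains risk below $\epsilon_S$ with probability at least $1/2$. Then, for large $d$,*
$$Q/\tau^2\ge c_S\,d^{\,2^{S-4}}.$$

## 6 Conclusions

A grid of ridge penalties splits a target into its low-degree components, and one more ensemble reassembles the target from them. Finitely many components always suffice for a multi-index model, and for ReLU networks their number is bounded in terms of size alone. This proves a form of the architecture universality observed in [1].

Our results concern isotropic Gaussian inputs and give no explicit dependence on the accuracy. They also keep $K$ fixed, and in that limit neither the variances $\gamma_k$ nor depth beyond two affect the risk. Explaining the gains that [1] reports from very many small blocks requires a different limit and remains open.

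## References

[1] A. Didisheim, B. Kelly, S. Malamud. Deep regression ensembles. arXiv:2203.05417, 2022.

[2] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[3] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[4] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.

[5] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

[6] N. Dern, J. P. Cunningham, G. Pleiss. Theoretical limitations of ensembles in the age of overparameterization. arXiv:2410.16201, 2024.

[7] B. S. Ruben, W. L. Tong, H. T. Chaudhry, C. Pehlevan. No free lunch from random feature ensembles. arXiv:2412.05418, 2024.

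[8] D. Wolpert. Stacked generalization. *Neural Networks*, 1992.

[9] E. Nichani, A. Damian, J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS, 2023.

[10] Z. Wang, E. Nichani, J. D. Lee. Learning hierarchical polynomials with three-layer neural networks. ICLR, 2024.

[11] L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.

[12] H. Tabanelli, Y. Dandi, L. Pesce, F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867, 2026.

[13] Y. Dandi, M. Vilucchio, L. Arnaboldi, H. Tabanelli, F. Krzakala. Deep learning as neural low-degree filtering. arXiv:2605.13612, 2026.

[14] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.

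[15] A. Damian, J. D. Lee, J. Bruna. The generative leap. arXiv:2506.05500, 2025.

[16] I. Diakonikolas, G. Iakovidis, D. M. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025.

[17] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.

[18] I. Diakonikolas, D. M. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. COLT, 2024.

[19] I. Diakonikolas, D. M. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT, 2020.

[20] E. Sontag. On the observability of polynomial systems, I. *SIAM J. Control Optim.*, 1979.

[21] T. Koyama. Holonomic modules associated with multivariate normal probabilities of polyhedra. *Funkcial. Ekvac.*, 2016.

[22] A. B. Shidlovskii. *Transcendental Numbers*. De Gruyter, 1989.

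[23] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.

[24] D. Nualart, S. Ortiz-Latorre. Central limit theorems for multiple stochastic integrals and Malliavin calculus. *Stochastic Process. Appl.*, 2008.

[25] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[26] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

[27] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[28] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

## A Proofs

Constants $C$ may depend on $B$ and the other fixed parameters, but not on $d$, $n$, $P$ or otherwise on the distribution. This gives the uniformity in Theorem 1.

Let $h_j$ be the orthonormal Hermite polynomials. We use three standard facts [25].

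- The functions $h_j(\theta^\top x)$ with $|\theta|=1$ span the $j$-th chaos, and $\langle h_j(\theta^\top x),h_j(\theta'^\top x)\rangle=(\theta^\top\theta')^j$.
- Hypercontractivity: on Gaussian polynomials of fixed degree, each $L^t$ norm with $t<\infty$ is at most a dimension-free multiple of the $L^2$ norm.
- Mehler's formula: for $g\in L^2(N(0,I_r))$, $|\rho|<1$ and every $u$, the integral of $g$ against $N(\rho u,(1-\rho^2)I)$ equals $\sum_j\rho^jg_j(u)$.

### A.1 The Limiting Risk

We need four lemmas.

**Lemma 1** *Let $\hat y$ be the regression (1) with penalty $\nu$ on $P$ i.i.d. copies of a random function $z$, drawn independently of the data. Suppose that $E|z(x)|^t\le C_t$ for all $t$ and that $E[y^4]\le C$. Let $f^\circ$ be a function of $x$ with $E[(f^\circ)^4]\le C$. Let $\alpha$ be a scalar random variable drawn jointly with $z$, put $\psi(x)=E[\alpha z(x)\mid x]$, and define*
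$$\Delta=\|f^\circ-\psi\|^2+\nu E[\alpha^2]+\frac{E[\alpha^2\|z\|^2]}P+\frac{E\langle f-f^\circ,z\rangle^2}\nu+\frac1{n\nu}.$$
*Then, for every $\epsilon>0$,*
$$E\|\hat y-f^\circ\|_n^2\le C\Delta,\qquad E\|\hat y-f^\circ\|^2\le C\Delta+C_\epsilon n^\epsilon(n\nu)^{-2}.$$

**Proof of Lemma 1.** Write $\hat y=\hat\beta^\top\zeta$. Let $\beta^\circ$ be $P^{-1/2}$ times the vector of the $P$ copies of $\alpha$. Put $\psi_P=\beta^{\circ\top}\zeta$ and $e=\hat\beta-\beta^\circ$. The normal equations give
$$\|e^\top\zeta\|_n^2+\nu|e|^2=E_n[(e^\top\zeta)(f^\circ-\psi_P)]+e^\top E_n[\zeta(y-f^\circ)]-\nu e^\top\beta^\circ .$$
By Cauchy–Schwarz,
$$\|\hat y-\psi_P\|_n\le\|f^\circ-\psi_P\|_n+\nu^{-1/2}\big|E_n[\zeta(y-f^\circ)]\big|+\nu^{1/2}|\beta^\circ| .$$
Splitting each second moment into squared mean and variance, we get
$$E\|f^\circ-\psi_P\|_n^2\le\|f^\circ-\psi\|^2+\frac{E[\alpha^2\|z\|^2]}{P},\qquad E\big|E_n[\zeta(y-f^\circ)]\big|^2\le E\langle f-f^\circ,z\rangle^2+\frac Cn .$$
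Since $E|\beta^\circ|^2=E[\alpha^2]$, the first bound follows.

For the second bound, add an independent observation $(y_0,x_0)$. Let $\hat y^+=\beta^{+\top}\zeta$ minimize $\sum_{i=0}^n(y_i-\beta^\top\zeta(x_i))^2+n\nu|\beta|^2$. This is the regression on $n+1$ observations with a penalty in $[\nu/2,\nu]$. By exchangeability and the first bound,
$$E\big(\hat y^+(x_0)-f^\circ(x_0)\big)^2\le C\Delta .$$
Let $r_i=y_i-\hat y^+(x_i)$. Subtracting the two sets of normal equations gives $n(\nu I+E_n[\zeta\zeta^\top])(\beta^+-\hat\beta)=\zeta(x_0)r_0$, so
$$|\hat y^+(x_0)-\hat y(x_0)|\le|\zeta(x_0)|^2|r_0|/(n\nu).$$
Comparison with $\beta=0$ shows that $\sum r_i^2\le\sum y_i^2$. By exchangeability,
$$E\big[|\zeta(x_0)|^4r_0^2\big]\le E\Big[\max_i|\zeta(x_i)|^4\cdot\frac1{n+1}\sum_iy_i^2\Big]\le C_\epsilon n^\epsilon .$$
The last step uses Cauchy–Schwarz and $E|\zeta(x)|^t\le C_t$ for all $t\geq2$. $\square$

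**Lemma 2** *Let $\varphi_\theta$ be a random element of a Hilbert space. Suppose that $\sup_\theta E_{\theta'}|\langle\varphi_\theta,\varphi_{\theta'}\rangle|\le\kappa$, where $\theta'$ has the law of $\theta$. Then $\|E[\alpha(\theta)\varphi_\theta]\|^2\le\kappa E[\alpha^2]$ for all $\alpha$, and $E\langle h,\varphi_\theta\rangle^2\le\kappa\|h\|^2$ for all $h$.*

**Proof of Lemma 2.** Expand the square and use $2|\alpha(\theta)\alpha(\theta')|\le\alpha(\theta)^2+\alpha(\theta')^2$. The second inequality is the adjoint of the first. $\square$

**Lemma 3** *Under Assumptions 1 and 2, for every block $k$ and every $l\le q$,*
$$E\|\hat y^{(1)}_{k,l}-f_{\le l}\|_n^2+E\|\hat y^{(1)}_{k,l}-f_{\le l}\|^2\le Cd^{-\delta/2}.$$

**Proof of Lemma 3.** A first-layer feature has the form
$$z=\mathrm{ReLU}(s\,\theta^\top x+b)=\sum_jc_j(s,b)\,h_j(\theta^\top x).$$
Here $s,b,\theta$ are independent, $s^2\sim\gamma_k\chi^2_d/d$, and $\theta$ is uniform on the unit sphere. All moments of $z(x)$ are bounded uniformly in $d$, and $\sum_jc_j^2=\|z\|^2\le s^2+a^2$. We apply Lemma 1 with $f^\circ=f_{\le l}$, whose fourth moment is bounded by hypercontractivity.

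*Step 1: directions.* For $\varphi$ in the $j$-th chaos, put $(V_j\varphi)(\theta)=\langle\varphi,h_j(\theta^\top x)\rangle$. Checking on the spanning functions $h_j(\theta'^\top x)$ shows that $V_j\varphi(\theta)=\sqrt{j!}\,\varphi^{\rm top}(\theta)$. Hence, for fixed $j$,
$$E(V_j\varphi)^2=j!\,\|\varphi^{\rm top}\|^2/E|x|^{2j}\asymp d^{-j}\|\varphi^{\rm top}\|^2.\tag{6}$$
Since $\varphi$ is the projection of $\varphi^{\rm top}$ on the chaos, $\|\varphi^{\rm top}\|\ge\|\varphi\|$. Thus $V_j^*V_j\succeq C^{-1}d^{-j}I$. The function $\alpha_j=V_j(V_j^*V_j)^{-1}f_j$ therefore satisfies
$$V_j^*\alpha_j=E_\theta[\alpha_j(\theta)h_j(\theta^\top x)]=f_j,\qquad E[\alpha_j^2]\le Cd^j .$$
For all $j\ge2q+2$, Lemma 2 gives
$$\|V_j\|_{op}^2\le E[\theta_1^{2q+2}]\le Cd^{-q-1}.\tag{7}$$

*Step 2: degrees above $l$.* By Cauchy–Schwarz and independence,
$$E\langle f-f_{\le l},z\rangle^2\le E\|z\|^2\sum_{j>l}E(V_jf_j)^2\le Cd^{-l-1}.$$
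Here we use (6) and Assumption 2 for $j\le2q+1$, and (7) for larger $j$.

*Step 3: degrees up to $l$.* We have $c_j(s,b)=s^j\partial_b^jc_0(s,b)/\sqrt{j!}$, and $\partial_b^2c_0(s,\cdot)$ is a Gaussian density. For fixed $s>0$, the functions $c_0,\dots,c_{2q+1}$ of $b$ are linearly independent on $(-a,a)$. Indeed, a linear relation extends to $\mathbb R$ by analyticity. Differentiating twice and taking Fourier transforms shows that it is trivial.

Their Gram matrix is continuous in $s$, so its inverse is bounded on the event $\gamma_k/2\le s^2\le2\gamma_k$. This event has probability at least $1/2$ for large $d$. Take the dual basis on this event, divide it by the probability of the event, and extend it by zero. We obtain uniformly bounded functions $\chi_j(s,b)$ with
$$E[\chi_jc_{j'}]=\mathbf 1_{j=j'},\qquad j,j'\le2q+1 .$$
Set $\alpha=\sum_{j\le l}\chi_j(s,b)\alpha_j(\theta)$. Then $E[\alpha^2]+E[\alpha^2\|z\|^2]\le Cd^l$, and
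$$\psi-f_{\le l}=\sum_{j\le l}\ \sum_{j'\ge2q+2}E[\chi_jc_{j'}]\,V_{j'}^*\alpha_j .$$
For fixed $j$ the inner terms are orthogonal, and $\sum_{j'}(E[\chi_jc_{j'}])^2\le E[\chi_j^2]\,E\|z\|^2\le C$. By (7), $\|\psi-f_{\le l}\|^2\le Cd^{l-q-1}\le C/d$.

*Step 4: conclusion.* With $\nu=d^{-l-\delta/2}$, the five terms of $\Delta$ are at most $C$ times $d^{-1}$, $d^{-\delta/2}$, $d^{-\delta}$, $d^{-1+\delta/2}$ and $d^{-\delta/2}$. Finally, $n^\epsilon(n\nu)^{-2}\le d^{\epsilon(q+\delta)-\delta}\le d^{-\delta/2}$ for small $\epsilon$. $\square$

**Lemma 4** *Consider a block with fixed input dimension $D$, and fix $J$ and $\epsilon>0$. There is a constant $C$ such that the following holds with probability tending to one as $P\to\infty$. For every $H\in\mathcal H_J$ there is a $\beta$ with $|\beta|\le C$ and*
$$|\beta^\top\zeta(X)-H(X)|\le\epsilon(1+|X|)\qquad\text{for all }X\in\mathbb R^D .$$

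**Proof of Lemma 4.** By positive homogeneity, rescale the neurons of $H$ so that their biases lie in $[-a/2,a/2]$. Their parameters $(w,b)$ then lie in a fixed compact subset of $\mathbb R^D\times(-a,a)$, and their coefficients stay bounded. Cover this set by finitely many boxes of diameter $\epsilon'$, each having positive probability under the law of $(D^{-1/2}\omega,b)$.

For some $c>0$, with probability tending to one, every box contains at least $cP$ of the drawn parameters. The average of the features in a box equals $\beta^\top\zeta$ with $|\beta|^2\le1/c$. It differs from any neuron in that box by at most $\epsilon'(1+|X|)$. Sum over the neurons of $H$ and take $\epsilon'$ small. $\square$

**Proof of Theorem 1.** Define a *population network* with the same random weights. Its first layer outputs
$$\bar X^{(1)}=\big(f_{\le l}/\|f_{\le l}\|\big)_{k\le K,\,l\in\mathcal L}.$$
Note that $1/B\le\|f_{\le l}\|\le B$. Its later regressions and normalizations use $E_0$ in place of $E_n$. Denote its block predictions by $\bar y_k^{(m)}$, its layer outputs by $\bar X^{(m)}$, and its final prediction by $\bar y$. These do not depend on the sample.

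*Step 1: $\bar y$ satisfies (3).* Given the weights, $\bar y$ is a function of $F$. This proves the lower bound.

For $m\ge2$, the prediction $\bar y_k^{(m)}$ minimizes $\|f-\beta^\top\bar\zeta\|^2+|\beta|^2/\log d$. The input $\bar X^{(m-1)}$ has fixed dimension and coordinates of norm at most one. Hence Lemma 4 gives, for every fixed $J'$,
$$\|f-\bar y_k^{(m)}\|\le\inf_{H\in\mathcal H_{J'}}\|f-H(\bar X^{(m-1)})\|+o_P(1).\tag{8}$$
Take $H$ to be the constant $E[y]$. Since ridge regression is a contraction,
$$B\ge\|\bar y_k^{(m)}\|\ge\|f\|-\sqrt{\|f\|^2-(E[y])^2}-o_P(1)\ge\frac1{2B^3}-o_P(1).\tag{9}$$

Now choose $J'$ large in terms of $J$ and $B$. For $H\in\mathcal H_J$, the function $H(F)$ is an $\mathcal H_{J'}$ function of $\bar X^{(1)}$. Also, $\bar y_1^{(m)}$ is a multiple, of size at most $B$, of a coordinate of $\bar X^{(m)}$. It is therefore an $\mathcal H_{J'}$ function of $\bar X^{(m)}$. Iterating (8) gives the upper bound in (3) for $\bar y_1^{(M)}$. The final regression satisfies $\|f-\bar y\|^2\le\|f-\bar y_1^{(M)}\|^2+\lambda_*B^2$, so the bound holds for $\bar y$.

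*Step 2: $\|\hat y-\bar y\|=o_P(1)$.* Call a quantity *tame* if it is $O_P((\log d)^C)$ for some $C$. Call it *negligible* if it is $d^{-\delta/4}$ times a tame quantity. We claim that for every $m\geq1$,
$$\|X^{(m)}-\bar X^{(m)}\|+\|X^{(m)}-\bar X^{(m)}\|_n\ \text{ is negligible, and }\ E_0|\bar X^{(m)}|^4\ \text{ is tame.}$$
For $m=1$ this follows from Lemma 3, hypercontractivity, and $\|f_{\le l}\|_n=\|f_{\le l}\|+O_P(n^{-1/2})$.

Assume the claim for the inputs $X,\bar X$ of a later block, whose penalty is $\nu=1/\log d$. Put $W^2=(PD)^{-1}\sum_p|\omega_p|^2=O_P(1)$. Pointwise,
$$|\zeta-\bar\zeta|\le W|X-\bar X|,\qquad|\bar\zeta|\le a+W|\bar X| .$$
Conditionally on the weights, the expected squared Frobenius norm of $(E_n-E_0)[\bar\zeta\bar\zeta^\top]$ is at most $E_0|\bar\zeta|^4/n$. The expected squared norm of $(E_n-E_0)[\bar\zeta y]$ is at most $B^2(E_0|\bar\zeta|^4)^{1/2}/n$. Together with Cauchy–Schwarz, this shows that
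$$\mathcal E_1=E_n[\zeta\zeta^\top]-E_0[\bar\zeta\bar\zeta^\top]\qquad\text{and}\qquad\mathcal E_2=E_n[\zeta y]-E_0[\bar\zeta y]$$
have negligible norms. The population coefficient satisfies $|\bar\beta|\le B\nu^{-1/2}$. Hence
$$\hat\beta-\bar\beta=(\nu I+E_n[\zeta\zeta^\top])^{-1}(\mathcal E_2-\mathcal E_1\bar\beta)$$
is negligible. The two block predictions differ by $(\hat\beta-\bar\beta)^\top\zeta+\bar\beta^\top(\zeta-\bar\zeta)$, which is negligible in both norms.

The fourth moment of $\bar\beta^\top\bar\zeta$ is tame. By Chebyshev's inequality and (9), the two normalizing constants differ by a negligible amount and are bounded away from zero with probability tending to one. This proves the claim for the next layer. The same calculation with $\zeta=X^{(M)}$ and $\nu=\lambda_*$ shows that $\|\hat y-\bar y\|$ is negligible. This proves (3).

*Step 3: multi-index models.* Here the joint law of $(f,F)$ does not depend on $d$. Networks with one hidden layer and a bounded non-constant activation are dense in $L^2$ of any finite Borel measure [26, Theorem 1]. Apply this to the activation $\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$. As $J\to\infty$,
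$$\inf_{H\in\mathcal H_J}\|f-H(F)\|\ \downarrow\ \|f-E[f\mid F]\|.\tag{10}$$
Together with (3), this identifies the limit. $\square$

**Proof of Proposition 1.** Let $H\in\mathcal H_J$ attain the infimum in (3). We first bound the training error. Every coordinate of every $X^{(m)}$, $m\ge1$, has empirical norm at most one. Every ridge prediction has empirical norm at most $\|y\|_n\le B+o_P(1)$. Since $\nu_0\to0$, Lemma 4 gives, for $m\ge2$ and fixed $J'$,
$$\|y-\hat y^{(m)}_{1,0}\|_n\le\inf_{H'\in\mathcal H_{J'}}\|y-H'(X^{(m-1)})\|_n+o_P(1).$$
For $m=2$, compare with $H(\hat y^{(1)}_{1,0},\dots,\hat y^{(1)}_{1,q})$ and use Lemma 3. Then iterate as in Step 1 above. The untruncated output satisfies
$$\|y-\hat y\|_n\le\|y-H(F)\|_n+o_P(1)=\|y-H(F)\|+o_P(1).$$

Condition on the first-layer weights. As a function of the first-layer features, $\hat y$ is a piecewise linear network of fixed depth with $O(P)$ weights. Such networks have pseudo-dimension $V=O(P\log P)$ [27], and truncation does not increase it. For predictions and labels in $[-T,T]$, the empirical and population squared losses over a class of pseudo-dimension $V$ differ uniformly by $O_P(T^2\sqrt{V\log n/n})$ [28, Part III]. With $T=\log d$, this is $o_P(1)$.

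Write $[\cdot]$ for truncation. It is a contraction, and $\|y-[y]\|\le B^2/T$. Hence $\|y-[\hat y]\|^2\le\|y-H(F)\|^2+o_P(1)$. Subtract $\|y-f\|^2$ from both sides. $\square$

### A.2 Finite Order

Throughout this subsection, $v=1-\rho^2$.

**Lemma 5** *Let $I:(-1,1)\to\mathbb R^N$ solve $v^2I'=AI$, where the entries of $A$ are polynomials in $\rho$ of degree at most $3$. Let $\varphi=\pi^\top I$, where the entries of $\pi$ are polynomials of degree at most $2$. Then either $\varphi\equiv0$, or its order of vanishing at $0$ is less than $3N(N+1)/2$.*

**Proof of Lemma 5.** The solution $I$ is analytic on $(-1,1)$. Assume that $\varphi\not\equiv0$. For a vector $p$ of rational functions, put $\mathsf Dp=v^2p'+A^\top p$, so that $v^2(p^\top I)'=(\mathsf Dp)^\top I$. Let $\pi_i=\mathsf D^i\pi$. Then
$$\deg\pi_i\le2+3i,\qquad\pi_i^\top I=(v^2\partial_\rho)^i\varphi .$$
Let $s\le N$ be the first index for which $\pi_s$ lies in the span $\mathcal V$ of $\pi_0,\dots,\pi_{s-1}$ over the field $\mathbb R(\rho)$. By the Leibniz rule, $\mathsf D\mathcal V\subseteq\mathcal V$.

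Let $\Pi$ be the $s\times N$ matrix with rows $\pi_0^\top,\dots,\pi_{s-1}^\top$. Choose $s$ columns forming a submatrix $Q$ whose determinant vanishes to the least possible order at $0$. By Cramer's rule, each entry of $R=Q^{-1}\Pi$ is zero or, up to sign, an $s\times s$ minor of $\Pi$ divided by $\det Q$. So $R$ is regular at $0$.

The rows of $R$ form a basis of $\mathcal V$, and $R$ is the identity on the chosen columns. Thus the coordinates of a vector of $\mathcal V$ in this basis are its entries in those columns. Applying $\mathsf D$ to a row of $R$ gives a vector of $\mathcal V$ that is regular at $0$, and hence has regular coordinates.

It follows that $Y=RI$ solves a homogeneous linear differential system with coefficients analytic near $0$. If $Y(0)=0$, then $Y$ vanishes near $0$. So does $\varphi$, the first entry of $QY$, which is a contradiction. Hence $Y(0)\ne0$. Now
$$(\det Q)\,Y=\operatorname{adj}(Q)\,\Pi I,$$
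and every entry of $\Pi I$ vanishes to order at least $\operatorname{ord}\varphi-(s-1)$. Therefore
$$\operatorname{ord}\varphi\le s-1+\deg\det Q\le s-1+\sum_{i=0}^{s-1}(2+3i)=\tfrac32s(s+1)-1.\qquad\square$$

A *complex* is a finite partition of $\mathbb R^r$ into non-empty, relatively open convex polyhedra, called cells, such that the relative interior of every facet of a cell is again a cell.

**Lemma 6** *Let $g$ be a sum of continuous functions, each affine on the cells of some complex. Suppose that these complexes have $N$ cells in total. If $g_j(u)=g_j(u')$ for all $j\le9N^2$, then $g(u)=g(u')$.*

**Proof of Lemma 6.** Let $p_\rho(\xi)$ be the density of $N(\rho u,vI_r)$. For a cell $\tau$ of dimension $m$, let $I_\tau(\rho)$ be the integral of $p_\rho$ over $\tau$ against $m$-dimensional volume.

Put $w=\xi-\rho u$. Use the subscripts $\parallel$ and $\perp$ for components parallel and orthogonal to $\tau$. Differentiation gives $v^2\partial_\rho p_\rho=(r\rho v+v\,u^\top w-\rho|w|^2)p_\rho$. Since $u_\parallel-\rho\xi_\parallel=vu_\parallel-\rho w_\parallel$, this can be written as
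$$v^2\partial_\rho p_\rho=\big[(r-m)\rho v+v\,u_\perp^\top w_\perp-\rho|w_\perp|^2\big]p_\rho-v\operatorname{div}_\tau\big[(u_\parallel-\rho\xi_\parallel)p_\rho\big].$$
On $\tau$, the vector $w_\perp$ does not depend on $\xi$ and is affine in $\rho$. Let $\sigma$ range over the facets of $\tau$, with outer unit normals $n_\sigma$ parallel to $\tau$. On $\sigma$, the product $n_\sigma^\top\xi$ equals a constant $c_\sigma$. Gaussian decay justifies differentiation under the integral and the divergence theorem, so
$$v^2I_\tau'=\big[(r-m)\rho v+v\,u_\perp^\top w_\perp-\rho|w_\perp|^2\big]I_\tau-v\sum_\sigma(n_\sigma^\top u-\rho c_\sigma)I_\sigma .\tag{11}$$
This is a closed linear system whose coefficients have degree at most $3$.

For a full-dimensional cell, $\nabla p_\rho=-wp_\rho/v$ gives
$$\int_\tau(e^\top\xi+e_0)\,p_\rho\,d\xi=(\rho\,e^\top u+e_0)I_\tau-v\sum_\sigma(e^\top n_\sigma)I_\sigma$$
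for every affine function $e^\top\xi+e_0$. So $\int gp_\rho$ is a combination of the $N$ functions $I_\tau$ with coefficients of degree at most $2$.

Stack the systems (11) for $u$ and for $u'$. By Mehler's formula, Lemma 5 applies in dimension $2N$ to
$$\varphi(\rho)=\sum_j\rho^j\big(g_j(u)-g_j(u')\big).$$
By hypothesis, $\varphi$ vanishes at $0$ to order greater than $9N^2\ge3N(2N+1)$. Hence $\varphi\equiv0$. Since $g$ is continuous with linear growth, $\varphi(\rho)\to g(u)-g(u')$ as $\rho\uparrow1$. $\square$

**Proof of Theorem 2.** Write $G_q=(g_1,\dots,g_q)$. A continuous function $h$ that is constant on the fibers of $G_q$ is a Borel function of $G_q$. Indeed, write $h=H\circ G_q$ on the image of $G_q$. For every closed set $Z$, the set $H^{-1}(Z)=G_q(h^{-1}(Z))$ is $\sigma$-compact.

*Finiteness.* In the polynomial ring $\mathbb R[u,u']$, consider the ideal generated by all differences $g_j(u)-g_j(u')$. By Hilbert's basis theorem, it is generated by those with $j\le q$, for some finite $q$. So $G_q(u)=G_q(u')$ implies $g_j(u)=g_j(u')$ for all $j$. Each $g_j$ is therefore a Borel function of $G_q$. The square-integrable functions of $G_q$ form a closed subspace of $L^2$, so this subspace contains $g=\sum_jg_j$.

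*Part 1.* Partition $\mathbb R^r$ according to the signs of $\eta_1,\dots,\eta_S$, which take values in $\{-,0,+\}$. There are at most $3^S$ non-empty classes. Fix one, with sign vector $\varepsilon$. Let $\ell_i$ be the affine function obtained from $\eta_i$ by replacing gate $i'$ with the identity when $\varepsilon_{i'}=+$, and with zero otherwise.

By induction on $i$, the conditions $\operatorname{sign}\eta_i\in\{\varepsilon_i,0\}$ for all $i\le S$ are equivalent to the same conditions on the $\ell_i$. Under these conditions, $\eta_i=\ell_i$ for all $i\le S+1$. They define a closed polyhedron whose relative interior is our class. Each of its relatively open faces is obtained by specifying which $\ell_i$ vanish, and so is again a class. Thus the classes form a complex on whose cells $g$ is affine. Apply Lemma 6 with $N\le3^S$.

*Part 2.* Each neuron is affine on a complex with at most three cells, and $c_0$ can be absorbed into the first summand. Apply Lemma 6 with $N\le3S$.

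*Part 3.* Discard zero weights and normalize so that $|w_i|=1$. We have $\mathrm{ReLU}(t)=(t+|t|)/2$. The odd Hermite coefficients of $|t|$ vanish and the even ones do not. Suppose that $G_{4S-2}(u)=G_{4S-2}(u')$. Then
$$\sum_ic_i\,p\big((w_i^\top u)^2\big)=\sum_ic_i\,p\big((w_i^\top u')^2\big)$$
for every polynomial $p$ of degree at most $2S-1$. Choose $p$ to agree with the square root at the at most $2S$ points involved. This gives $\sum_ic_i|w_i^\top u|=\sum_ic_i|w_i^\top u'|$. Together with $g_1(u)=g_1(u')$, it gives $g(u)=g(u')$. $\square$

### A.3 Universality

**Proof of Theorem 3.** Let $\mathcal G$ be the set of networks (5) on $\mathbb R^{S+1}$ with parameters bounded by $B$. It is a continuous image of a compact set, so it is compact in $L^2(N(0,I_{S+1}))$. Every target in $\mathcal D(S,B,d)$ has a link in $\mathcal G$, and Assumption 2 holds with a constant that depends only on $S$ and $B$. Define
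$$e_J(g)=\inf_{H\in\mathcal H_J}\|g-H(g_{\le0},\dots,g_{\le q})\| .$$
Functions in $\mathcal H_J$ are $J^3$-Lipschitz, so $e_J$ is continuous on $\mathcal G$. By (10) and Theorem 2, $e_J(g)\downarrow0$ for each $g\in\mathcal G$. By Dini's theorem, the convergence is uniform. Choose $J$ with $\sup_{\mathcal G}e_J<\sqrt\epsilon/2$ and apply (3). The two subclasses are also compact, and the same argument applies. $\square$

**Proof of Proposition 2.** *Assumption 2.* The generating function of the Hermite polynomials gives
$$f_j^{\rm top}(\xi)=\frac1{j!}\,\partial_t^jE_0[f(x+t\xi)]\Big|_{t=0}.$$
Take $\xi\sim N(0,I_d)$ independent of $x$. By homogeneity, $\phi_i(x+t\xi)$ has the law of $(1+t^2)^{m_i/2}\phi_i(x)$. Also $m_i\|\phi_i\|^2=E|\nabla\phi_i|^2\to m_i$. By interpolation in $t$ and hypercontractivity, the coefficients of the polynomial $t\mapsto\phi_i(x+t\xi)$ have bounded moments of every order. The chain rule and Jensen's inequality now bound $\|f_j^{\rm top}\|$ uniformly in $d$, for each fixed $j$.

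*Components of $f$.* The operator $\mathcal A=x^\top\nabla-\sum_i\partial_i^2$ acts as multiplication by $j$ on the $j$-th chaos, and $\mathcal A\phi_i=m_i\phi_i$. For a multi-index $\mu$, put $h_\mu(u)=\prod_ih_{\mu_i}(u_i)$ and $[\mu]=\sum_im_i\mu_i$. The chain rule gives
$$\mathcal A\,h_\mu(\phi)=[\mu]\,h_\mu(\phi)-\sum_{i,i'}\partial_i\partial_{i'}h_\mu(\phi)\big(\nabla\phi_i^\top\nabla\phi_{i'}-m_i\mathbf 1_{i=i'}\big).$$
By hypercontractivity, the last sum tends to zero in $L^2$. The eigenvalues of $\mathcal A$ are integers, so $h_\mu(\phi)$ is within $o(1)$ of the chaos of degree $[\mu]$.

In particular, $E[h_\mu(\phi)]\to0$ for $\mu\ne0$. Thus $\phi$ converges to $N(0,I_r)$ in moments and in law. Expectations of continuous functions of $\phi$ with polynomial growth therefore converge to their Gaussian values.

Let $g_{[j]}$ be the projection of $g$ on the span of the $h_\mu$ with $[\mu]=j$. Approximating $g$ by finite Hermite sums gives $\|f_j-g_{[j]}(\phi)\|\to0$. Hence, for each $H\in\mathcal H_J$,
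$$\|f-H(F)\|\ \longrightarrow\ \big\|g-H\big(g_{[0]},\,g_{[0]}+g_{[1]},\,\dots,\,g_{[0]}+\dots+g_{[q]}\big)\big\| .$$
The $g_{[j]}$ are polynomials whose sum is $g$. The finiteness argument in Theorem 2 therefore shows that $g$ is a function of $g_{[1]},\dots,g_{[q]}$ for some $q$. For this $q$, the limit above can be made arbitrarily small, as in (10). Now apply (3). $\square$

### A.4 Lower Bounds

**Proof of Proposition 3.** *Part 1.* The output lies in the span of the first-layer features. This space does not depend on $\theta$ and has dimension at most $d^C$. Let $\Pi$ be the projection on it, and fix an even $j>2C$. Lemma 2, applied to each vector of an orthonormal basis, gives
$$E\|\Pi h_j(\theta^\top x)\|^2\le d^CE[\theta_1^j]\to0 .$$
Let $c_j\ne0$ be the $j$-th Hermite coefficient of ReLU. Then
$$\|f-\hat y\|\ge\|f-\Pi f\|\ge|\langle f-\Pi f,h_j(\theta^\top x)\rangle|\ge|c_j|-o_P(1).$$

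*Part 2.* Suppose that the limiting risk is zero. Then $g=H(p)$ almost everywhere, where $p=g_{\le l}$ is a polynomial and $H$ is Borel. On the quadrant $u_1>0>u_2$, this reads $u_1=H(p(u))$.

If $\partial_2p\not\equiv0$, the map $u\mapsto(u_1,p(u))$ is a diffeomorphism near some point of that quadrant. It then sends a set of positive measure into the null set $\{(H(t),t):t\in\mathbb R\}$, which is impossible. So $\partial_2p\equiv0$, and by symmetry $\partial_1p\equiv0$. Then $g$ is constant, a contradiction. $\square$

**Proof of Proposition 4.** *The network.* Put $T=2^{S-3}$. For $i=0,\dots,S-3$, let $n_i\in\mathbb R^2$ be the unit vector at angle $\pi/2^i+\pi/2$. Apply to $u$, in this order, the maps
$$\xi\mapsto\xi-2\,\mathrm{ReLU}(n_i^\top\xi)\,n_i .$$
Each uses one neuron and folds the sector of angles $[0,2\pi/2^i]$ onto $[0,\pi/2^i]$. A point with polar angle $\vartheta$ keeps its length and ends at the angle $\vartheta^*=\operatorname{dist}(\vartheta,\frac{2\pi}T\mathbb Z)$. The function $t(u)=|u|\sin(\vartheta^*-\frac\pi{2T})$ is linear in the folded point. With two more neurons, set
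$$g=\mathrm{ReLU}(t+\tfrac12)-\mathrm{ReLU}(t-\tfrac12),\qquad\tilde g=g-\tfrac12 .$$
This is a network of the form (5) with $S$ neurons and parameters bounded by $2$.

Rotation by $\pi/T$ sends $\vartheta^*$ to $\pi/T-\vartheta^*$, so it changes the sign of $t$ and of $\tilde g$. On each circle about the origin, $\tilde g$ therefore contains only frequencies that are odd multiples of $T$. A polynomial of degree below $T$ contains only frequencies below $T$. Hence $g_1=\dots=g_{T-1}=0$. Since $g$ is not constant, $q_*(g)\ge T$.

*Statistical queries.* Let $\tilde g_U(x)=\tilde g(U^\top x)$, with $U$ uniformly distributed. On the $j$-th chaos, the covariance between functions of $U^\top x$ and of $U'^\top x$ is given by the $j$-th tensor power of $U^\top U'$. Thus
$$|\langle\tilde g_U,\tilde g_{U'}\rangle|\le\|U^\top U'\|_{op}^T\,\|\tilde g\|^2 .$$
For fixed $U$ and uniform $U'$, each entry of $U^\top U'$ is distributed as a coordinate of a uniform unit vector. Lemma 2 gives
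$$E_U\langle h,\tilde g_U\rangle^2\le Cd^{-T/2}\|h\|^2\qquad\text{for all }h.\tag{12}$$

Fix the internal randomness of the algorithm. Answer each query as if $y$ were a fair coin independent of $x$. The resulting queries and output $\hat y$ do not depend on $U$. The answer to a query $\varphi$ differs from its true expectation by $\langle\varphi(\cdot,1)-\varphi(\cdot,0),\tilde g_U\rangle$. By (12) and Chebyshev's inequality, all $Q$ answers are within tolerance except with probability $CQd^{-T/2}/\tau^2$ over $U$.

Write $\hat y-\frac12$ as a multiple of a function $h$ with $\|h\|=1$. Then $Risk(\hat y)\ge\|\tilde g\|^2-\langle h,\tilde g_U\rangle^2$. By (12), this is at least $\epsilon_S=\|\tilde g\|^2/2$ except with probability $Cd^{-T/2}$.

Consider the oracle that gives the fair-coin answer whenever it is within tolerance. Success against it with probability $1/2$ requires
$$\tfrac12\le C\,(Q/\tau^2+1)\,d^{-T/2}.$$
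Since $T/2=2^{S-4}$, the claim follows. $\square$
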